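# Exact Uniform Bahadur–Kiefer Laws for Geometric Quantiles

Claude

*Autonomous unpublished manuscript*

The remainder in Chaudhuri's Bahadur expansion of sample geometric quantiles is studied as a process. The data are iid in $\mathbb R^d$, $d\ge2$, with a locally bounded density, and the index ranges over a closed ball inside the open unit ball. When the density is continuous and positive near the quantiles concerned, the limit distribution of the largest standardized remainder is found in every dimension. In the plane, this remainder is governed by a log-correlated field. It is equivalent in probability to an explicit weighted supremum of the linear term multiplied by $n^{-1/2}\log n$, with constant $\sqrt{3\pi}/2$. The equivalence holds almost surely under a weak condition on the modulus of continuity of the density, and the order of that condition is sharp. For $d\ge3$, the normalization is $n$. The limit is a functional of a Gaussian field and, when $d=3$ or $4$, of an independent Poisson process of close triples or pairs of observations. Local boundedness alone yields an exact uniform law of the iterated logarithm for $d\ge3$, and the best possible almost sure rate for $d=2$.

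KEY WORDS: Bahadur–Kiefer process; Law of the iterated logarithm; Log-correlated field; Poisson limit; Spatial quantile.

## 1. INTRODUCTION

Bahadur (1966) showed that a univariate sample quantile is an average of iid terms plus a small remainder, and Kiefer (1967) found the exact size of that remainder at a fixed level. The behavior over all levels at once is a separate question. For uniform data, the largest remainder is equivalent to $n^{-3/4}(\log n)^{1/2}$ times the square root of the supremum of the empirical process. This ratio law holds in probability (Kiefer 1970) and almost surely (Deheuvels and Mason 1990).

Chaudhuri (1996, theorem 3.1.1) established a Bahadur expansion for geometric quantiles in $\mathbb R^d$, assuming only a density that is bounded on bounded sets. At each fixed index, his remainder is almost surely $O(n^{-1}\log n)$ if $d\ge3$, and $o(n^{-\beta})$ for every $\beta<1$ if $d=2$ (see also Niemiro 1992). Koltchinskii (1994) obtained stronger results on this remainder, and Koltchinskii (1997) developed the limit theory of the quantile process. Exact results at a single point are due to Arcones and Mason (1997) for M estimators and to Arcones (1998) for the planar spatial median. In the latter case the order is $n^{-1}(\log n)^{1/2}$ in distribution and $n^{-1}(\log n)^{1/2}\log\log n$ almost surely. Later extensions treat U quantiles (Zhou and Serfling 2008) and infinite-dimensional data (Chakraborty and Chaudhuri 2014; Romon 2022). To our knowledge, neither a ratio law nor a limit distribution has been available for the largest remainder of the geometric quantile process in any dimension $d\ge2$.

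This article supplies a ratio law in the plane and the limit distribution for every $d\ge2$. The index is confined to a closed ball inside the open unit ball, and the density is assumed continuous and positive near the corresponding quantiles. We also obtain exact almost sure constants, under an additional modulus condition when $d=2$. Our contribution lies in these exact laws and in the examples showing sharpness. In view of Koltchinskii's work, we claim no priority for upper bounds on the order of the remainder.

Two ideas are borrowed from other areas. One is to bound the maximum of a log-correlated field through a tree structure, as was done for the Gaussian free field by Bolthausen, Deuschel, and Giacomin (2001) and Bramson and Zeitouni (2012). The other is the Poisson approximation for close groups of sample points (Silverman and Brown 1978; Penrose 2003).

Section 2 contains notation and two elementary facts. Section 3 states the results, and Section 4 comments on their scope. All proofs are in the Appendix.

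## 2. GEOMETRIC QUANTILES: NOTATION AND BASIC FACTS

### 2.1 The Remainder Process

Let $X,X_1,X_2,\ldots$ be iid in $\mathbb R^d$, $d\ge2$, with density $f$. Throughout we impose Chaudhuri's condition.

(A) The density $f$ is bounded on bounded sets.

Write $S(x)=x/|x|$, with $S(0)=0$, and $H(x)=\nabla S(x)=|x|^{-1}\{I-S(x)S(x)^T\}$. Put
$$F(q)=ES(q-X),\qquad D(q)=EH(q-X).$$
For $|u|<1$, the geometric quantile $Q(u)$ is the unique solution of $F(q)=u$. Its sample version $\hat Q_n(u)$ minimizes $\sum_{i\le n}\{|X_i-q|+\langle u,X_i-q\rangle\}$ over $q$. Almost surely, for $n\ge3$ this criterion is strictly convex, so $\hat Q_n(u)$ is unique and continuous in $u$.

Because $H$ is locally integrable, $F$ is continuously differentiable, with positive definite derivative $D$. Thus $Q$ is a $C^1$ diffeomorphism from the open unit ball onto $\mathbb R^d$. For $d\ge3$, $\nabla H$ is also locally integrable, and $\nabla^2F(q)=E\nabla H(q-X)$ is continuous.

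With $q=Q(u)$, the Bahadur expansion is
$$\hat Q_n(u)-Q(u)=n^{-1/2}Z_n(u)+R_n(u),\qquad Z_n(u)=-n^{-1/2}D(q)^{-1}\sum_{i=1}^n\{S(q-X_i)-u\}.$$
The *standardized remainder* is $\Delta_n(u)=D(q)R_n(u)$. It corresponds to the density-weighted remainder of the univariate theory.

Fix a closed ball $K$ of positive radius inside the open unit ball, and let $\mathcal Q=Q(K)$. We identify functions of $u\in K$ with functions of $q=Q(u)\in\mathcal Q$, and write $\|\cdot\|$ for the supremum norm over these sets. Let $W(u)$ be a continuous family of invertible $d\times d$ matrices. The choices $W=I$ and $W=D^{-1}$ turn $W\Delta_n$ into $\Delta_n$ and $R_n$, respectively.

The process $Z_n$ converges weakly to a continuous centered Gaussian field $Z$. Its covariance matrix at $u$ is
$$V(u)=D(q)^{-1}\operatorname{cov}\{S(q-X)\}D(q)^{-1},$$
which is positive definite.

Put $\ell_n=\log\log n$ and $\omega(t)=\sup\{|f(q-x)-f(q)|:q\in\mathcal Q,\ |x|\le t\}$. Some results need one or both of the following conditions.

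(B) The density $f$ is continuous and positive on a neighborhood of $\mathcal Q$.

(C) $\omega(t)=o(\{\log\log(1/t)\}^{-1/2})$ as $t\downarrow0$.

Any Hölder condition near $\mathcal Q$ implies (C).

### 2.2 The Effect of One Observation

Let $\partial(x)$ be the subdifferential of the Euclidean norm at $x$. It is $\{S(x)\}$ if $x\ne0$ and the closed unit ball if $x=0$. The first-order condition for the sample quantile takes the following form.

**Fact 2.2.1.** There are $s_i=s_i(u)\in\partial\{\hat Q_n(u)-X_i\}$ with $\sum_{i\le n}s_i=nu$.

The next fact confines the change in the spatial sign of one observation, under a displacement $h$, to a unit ball centered at $S(h)$.

**Fact 2.2.2.** For all $x,h\in\mathbb R^d$ and $s\in\partial(x+h)$, we have $|s-S(x)-S(h)|\le1$. If $x\ne0$, then also $|s-S(x)|\le2|h|/|x|$.

## 3. LARGE-SAMPLE BEHAVIOR OF THE REMAINDER

### 3.1 A Ratio Law in the Plane

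For $d=2$ and $z\in\mathbb R^2$, define
$$\psi(u,z)=\tfrac12\Big[\pi f\{Q(u)\}\,\lambda_{\max}\big\{W(u)(|z|^2I+2zz^T)W(u)^T\big\}\Big]^{1/2},$$
where $\lambda_{\max}$ denotes the largest eigenvalue.

**Theorem 3.1.1.** Let $d=2$, and assume (A) and (B). Then
$$\frac{n\,\|W\Delta_n\|}{\log n\ \sup_{u\in K}\psi\{u,Z_n(u)\}}\longrightarrow1\tag{1}$$
in probability. If (C) also holds, then the convergence is almost sure.

For $W=I$, statement (1) reads
$$\frac{n\sup_{u\in K}|\Delta_n(u)|}{\log n\ \sup_{u\in K}f\{Q(u)\}^{1/2}|Z_n(u)|}\longrightarrow\frac{\sqrt{3\pi}}2 .$$
The proof shows that $-n\Delta_n$ is essentially $Z_n$ multiplied by a truncated empirical Hessian. In the plane $H$ just fails to be square integrable, so this Hessian is a log-correlated field. The constant comes from its maximum.

**Corollary 3.1.2.** Let $d=2$, and assume (A) and (B). Then $n\|W\Delta_n\|/\log n$ converges in distribution to $\sup_{u\in K}\psi\{u,Z(u)\}$. If (C) also holds, then almost surely
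$$\limsup_{n\to\infty}\frac{n\|W\Delta_n\|}{(2\ell_n)^{1/2}\log n}=\max_{u\in K,\ |e|=1}\psi\{u,V(u)^{1/2}e\}.$$

The next theorem describes what happens with less regularity.

**Theorem 3.1.3.** Let $d=2$.

a. Under (A) alone, $\|R_n\|=O(n^{-1}\ell_n\log n)$ almost surely.

b. There are a bounded density and an index $u_0$ for which $\limsup n|R_n(u_0)|/(\ell_n\log n)>0$ almost surely.

c. There are a density and a ball $K$ satisfying (A), (B), and $\omega(t)=O(\{\log\log(1/t)\}^{-1/2})$ for which the ratio in (1), with $W=I$, almost surely has upper limit greater than 1.

Thus $n^{-1}\ell_n\log n$ is the best possible replacement for Chaudhuri's $o(n^{-\beta})$ under his hypothesis, and the $o$ in (C) cannot be relaxed to $O$.

### 3.2 Dimensions Three and Higher

For $d\ge3$, the function $H(q-\cdot)$ is square integrable under the law of $X$. For a linear functional $\nu$ on such functions, put
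$$z^\nu(q)=-D(q)^{-1}\nu\{S(q-\cdot)\},\qquad \Gamma^\nu(q)=\nu\{H(q-\cdot)\}z^\nu(q)+\tfrac12\nabla^2F(q)[z^\nu(q),z^\nu(q)].$$
Let $\mathcal U=\{g:Eg(X)=0,\ Eg(X)^2\le1\}$. We write $z^g$ and $\Gamma^g$ when $\nu(\phi)=E\phi(X)g(X)$.

**Theorem 3.2.1.** Let $d\ge3$, and assume (A). Then almost surely
$$\limsup_{n\to\infty}\frac{n\|W\Delta_n\|}{2\ell_n}=\sup_{g\in\mathcal U}\|W\Gamma^g\|,$$
and this constant is finite and positive.

On the scale $1/n$, individual observations become visible. Let $\mathbb G$ be the centered Gaussian process with covariance $\operatorname{cov}\{\phi(X),\phi'(X)\}$. Then $z^{\mathbb G}=Z$, and the Appendix shows that $\Gamma=\Gamma^{\mathbb G}$ has a continuous version. Set $k=2$ if $d=3$ and $k=1$ if $d\ge4$, and define
$$Y_0=k+\sup_{q\in\mathcal Q:\,Z(q)\ne0}\big|\Gamma(q)+kS\{Z(q)\}\big| .$$

For $d=3$ and $d=4$, let $\Pi$ be a Poisson process on $\mathcal Q\times(\mathbb R^d)^k$, independent of $\mathbb G$, with intensity
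$$\frac{f(q)^{k+1}}{(k+1)!}\,dq\,dx_1\cdots dx_k .$$
With $x_0=0$, put
$$Y_1=\sup_{(q,x_1,\ldots,x_k)\in\Pi}\ \sup_y\Big|\Gamma(q)+\sum_{j=0}^k\big[S\{y+Z(q)-x_j\}-S(y-x_j)\big]\Big|,$$
where $y$ ranges over the points at which no argument of $S$ vanishes. Both $Y_0$ and $Y_1$ are at most $\|\Gamma\|+2k+2$.

**Theorem 3.2.2.** Let $d\ge3$, and assume (A) and (B). Then $n\|\Delta_n\|$ converges in distribution to $\max(Y_0,Y_1)$ if $d=3$ or $4$, and to $Y_0$ if $d\ge5$.

The number $k$ is the largest size for which groups of observations of diameter $O(n^{-1/2})$ occur throughout $\mathcal Q$. Groups of size $k+1$ have a Poisson limit when $d=3$ or $4$, and they disappear when $d\ge5$.

## 4. SOME CONCLUDING REMARKS

1. The Poisson term in Theorem 3.2.2 cannot be omitted. Zero belongs to the support of a centered Gaussian measure, so $\|\Gamma\|<1/4$ with positive probability, and then $Y_0\le2k+1/4$. Given $\mathbb G$, with positive probability $\Pi$ has an atom whose $x_j$ are very small compared with $|Z(q)|$. Taking $y=-Z(q)/2$ at this atom gives $Y_1>2k+1$.

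2. Theorem 3.2.2 concerns $\Delta_n$. It implies that $\|R_n\|$ has exact order $1/n$ in probability, but we do not identify the limit law of $n\|R_n\|$ for $d\ge3$. Theorems 3.1.1 and 3.2.1 and Corollary 3.1.2 apply to $R_n$ directly.

3. The ball $K$ is fixed. Indices approaching the unit sphere are not treated.

## APPENDIX: PROOFS

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $q$. Let $\mathcal B$ be a closed ball containing the unit neighborhood of $\mathcal Q$. For a scalar, vector, or tensor kernel $\phi$, write
$$T_n\phi(q)=\sum_{i=1}^n\{\phi(q-X_i)-E\phi(q-X)\}.$$
Put $\alpha_n=n^{-1/2}T_nS$, so that $Z_n=-D^{-1}\alpha_n$. Put also $h_n=\hat Q_n(u)-q$ and $z_n=n^{1/2}h_n=Z_n+n^{1/2}R_n$.

Besides the Sudakov–Fernique and Borell inequalities (Adler and Taylor 2007, chap. 2), we use two published results.

(T1) For a uniformly bounded Donsker class, the empirical process divided by $(2\ell_n)^{1/2}$ is almost surely relatively compact in the supremum norm. Its cluster set is $\{\phi\mapsto E\phi(X)g(X):g\in\mathcal U\}$ (Dudley and Philipp 1983).

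The coordinates of $S(q-\cdot)$, $q\in\mathbb R^d$, form such a class, since their subgraphs are semialgebraic of bounded complexity and hence form a VC class. The same conclusion holds for $\phi(q-\cdot)$, $q\in\mathcal B$, when $\phi$ is bounded and Lipschitz, and for finite unions of these classes.

(T2) Let $\xi_1,\ldots,\xi_n$ be iid centered vectors in $\mathbb R^p$, with $p\ge3$ and $n\ge4$. Suppose that their coordinates are bounded by $b\ge1$ and have variances in $[v_0,v]$, where $v_0>0$ and $v\ge1$. Then, on every rectangle, the law of $n^{-1/2}\sum\xi_i$ differs from the centered Gaussian law with the same covariance by at most
$$C(v_0)\{b^2v^2\log^7(pn)/n\}^{1/6}.$$
This is proposition 2.1 of Chernozhukov, Chetverikov, and Kato (2017) with $B_n=2bv$.

### Proof of Fact 2.2.2

The first inequality is immediate if one of $x$, $h$, and $x+h$ vanishes. Otherwise let $a=S(x+h)$ and $b=S(x)$. Since $h=|x+h|a-|x|b$,
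$$2\langle a-b,h\rangle=(|x+h|+|x|)\,|a-b|^2\ge|h|\,|a-b|^2 .$$
This is equivalent to $|a-b-S(h)|\le1$. For the second inequality, write $|x|\{s-S(x)\}=(|x|-|x+h|)s+h$. ∎

### A Uniform Expansion

**Lemma A.1.** Suppose that $|\phi|\le b$, that $\phi$ is $\Lambda$-Lipschitz, and that $E|\phi(q-X)|^2\le v$ for $q\in\mathcal B$. For $t\ge\log(e+\Lambda v^{-1/2})$,
$$P\Big[\max_{n\le N}\sup_{\mathcal B}|T_n\phi|>C\{(Nvt)^{1/2}+bt\}\Big]\le Ce^{-t},$$
where $C$ depends only on $\mathcal B$ and the number of coordinates of $\phi$.

*Proof.* Take nets $G_j$ of $\mathcal B$ with mesh $2^{-j}\min(1,v^{1/2}/\Lambda)$ and $\log\#G_j\le C(t+j)$. The maximal form of Bernstein's inequality gives the asserted bound on $G_0$.

Link each point of $G_j$ to a nearest point of $G_{j-1}$. The summands of the increment along a link are bounded by $C2^{-j}v^{1/2}$. By the maximal form of Hoeffding's inequality, all these increments are at most $C2^{-j}\{Nv(t+j)\}^{1/2}$, outside an event of probability $Ce^{-t-j}$. Sum over $j$ and use the continuity of $T_n\phi$. ∎

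Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 0 on $[0,1]$ and 1 on $[2,\infty)$. Let $S_\epsilon(x)=\chi(|x|/\epsilon)S(x)$ and $H_\epsilon=\nabla S_\epsilon$. Then
$$|\nabla^jS_\epsilon(x)|\le C\max(|x|,\epsilon)^{-j},\qquad j\le3 .$$

Let $n_j=\lceil e^{\sqrt j}\rceil$. Note that $n_{j+1}-n_j\le Cn_j/\log n_j$ and that $\sum_jn_j^{-c}<\infty$ for every $c>0$. The truncation level $\epsilon=\epsilon_n$ is chosen as follows:

- If $d=2$, then $\epsilon_n=n_j^{-1/2}(\log n_j)^{1/4}$ for $n_j\le n<n_{j+1}$.
- If $d\ge3$, then $\epsilon_n$ is the largest power of 2 not exceeding $n^{-9/20}$.

Define
$$M_n=n^{-1/2}T_nH_{\epsilon_n},\qquad I_n(q)=\{i\le n:|X_i-q|\le3\epsilon_n\},$$
$$\rho(q,h)=F(q+h)-F(q)-D(q)h .$$

**Lemma A.2.** Assume (A). Then $\|z_n\|=O_P(1)$, and $\|z_n\|=O(\ell_n^{1/2})$ almost surely. Moreover, the following statements hold almost surely, uniformly in $q\in\mathcal Q$.

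a. If $d=2$, then $\#I_n(q)=O(\log n/\ell_n)$ and, for large $n$,
$$\sup_{\mathcal B}|M_n|\le C\log n,\qquad\sup_{\mathcal B}|\nabla M_n|\le C(n\log n)^{1/2}.\tag{A.1}$$
Further,
$$-n\Delta_n=M_nz_n+n\rho(q,h_n)+O(\log n/\ell_n).\tag{A.2}$$
With $\Omega_n=1+\int_{1/n}^1\omega(t)\,dt/t$, for large $n$,
$$n|\rho(q,h_n)|\le C(\|z_n\|^2\Omega_n+1).\tag{A.3}$$

b. If $d\ge3$, then $\#I_n(q)=O(1)$ and
$$-n\Delta_n=M_nz_n+\tfrac12\nabla^2F(q)[z_n,z_n]+\sum_{i\in I_n(q)}\{s_i-S(q-X_i)\}+o(1).\tag{A.4}$$

*Proof.* The observations are distinct, so at most one $s_i$ differs from $S\{\hat Q_n(u)-X_i\}$. Fact 2.2.1 therefore gives
$$|F\{\hat Q_n(u)\}-u|\le n^{-1}+n^{-1/2}\sup_{\mathbb R^d}|\alpha_n| .$$
Since $Q$ is Lipschitz on a ball slightly larger than $K$, the bounds on $\|z_n\|$ follow from the Donsker property and (T1). In particular, $\|h_n\|=o(\epsilon_n)$ almost surely.

Cover $\mathcal B$ by $O(\epsilon^{-d})$ balls of radius $\epsilon$, and enlarge the radii to $4\epsilon$. The binomial tail bound gives
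$$P\{\max_{q\in\mathcal Q}\#I_n(q)\ge m\}\le C\epsilon^{-d}(Cn\epsilon^d/m)^m.\tag{A.5}$$
For $d=2$, we have $n\epsilon^2\le C(\log n)^{1/2}$, and the right side is summable with $m=\lceil12\log n/\ell_n\rceil$. For $d\ge3$, it is summable with $m=7$. This proves the bounds on $\#I_n$.

Apply Lemma A.1 with $t=2\log n$ to $\nabla H_\epsilon$, for which $b=v=C\epsilon^{-2}$. Almost surely, for large $n$,
$$\sup_{\mathcal B}|T_n\nabla H_\epsilon|\le C\{(n\log n)^{1/2}\epsilon^{-1}+\epsilon^{-2}\log n\}.\tag{A.6}$$
For $d=2$, this gives the second bound in (A.1). The first follows from the same lemma applied to $H_\epsilon$, with $b=C/\epsilon$ and $v=C\log n$.

Write $h=h_n$. By Fact 2.2.1,
$$-n\Delta_n=\sum_{i\le n}\{s_i-S(q-X_i)\}-nD(q)h .$$
For $i\notin I_n(q)$, the $i$th summand equals $S_\epsilon(q+h-X_i)-S_\epsilon(q-X_i)$. For $i\in I_n(q)$, the latter difference is $O(|h|/\epsilon)$. Also, $\int|\nabla(S-S_\epsilon)|\le C\epsilon^{d-1}$, so
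$$E\{S_\epsilon(q+h-X)-S_\epsilon(q-X)\}=D(q)h+\rho(q,h)+O(|h|\epsilon^{d-1}),$$
where the expectation is over $X$ only. A Taylor expansion of $T_nS_\epsilon$ now yields
$$-n\Delta_n=M_nz_n+n\rho(q,h)+\sum_{i\in I_n(q)}\{s_i-S(q-X_i)\}+r_n,$$
$$|r_n|\le C\Big\{|h|^2\sup_{\mathcal B}|T_n\nabla H_\epsilon|+n|h|\epsilon^{d-1}+\#I_n(q)\,|h|/\epsilon\Big\}.$$
By (A.6), $r_n=O(\log n/\ell_n)$ if $d=2$, and $r_n=o(1)$ if $d\ge3$. Each summand over $I_n(q)$ has norm at most 2, so (A.2) follows.

It remains to examine
$$\rho(q,h)=\int\{S(x+h)-S(x)-H(x)h\}f(q-x)\,dx .$$
Split the integral at $|x|=2|h|$. On the outer region, the expression in braces is $\frac12\nabla H(x)[h,h]+O(|h|^3|x|^{-3})$. On the inner region, bound its terms separately. For $d\ge3$, this gives
$$\rho(q,h)=\tfrac12\nabla^2F(q)[h,h]+O\{|h|^3\log(1/|h|)\},$$
and (A.4) follows. For $d=2$, it gives
$$\rho(q,h)=\tfrac12\int_{2|h|<|x|\le1}\nabla H(x)[h,h]\{f(q-x)-f(q)\}\,dx+O(|h|^2).\tag{A.7}$$
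Here $f(q)$ may be subtracted because $\nabla H$ is odd. Formula (A.7) implies (A.3) when $|h|\ge1/n$. When $|h|<1/n$, it implies $n|\rho|\le Cn|h|^2\log(1/|h|)\le C$. ∎

Under (A), $\Omega_n=O(\log n)$. Hence Lemma A.2a gives, for $d=2$,
$$\|R_n\|=O(n^{-1}\ell_n\log n)\quad\text{almost surely.}\tag{A.8}$$

### Proof of Theorem 3.1.1

For $a,z\in\mathbb R^2$, let $\sigma(q,a,z)\ge0$ be defined by
$$\sigma(q,a,z)^2=f(q)\,\frac\pi4\big(|a|^2|z|^2+2\langle a,z\rangle^2\big).$$
Then $\psi(u,z)=\max_{|e|=1}\sigma\{q,W(u)^Te,z\}$. We need two lemmas. The first finds the local maxima of $M_n$.

**Lemma A.3.** Let $d=2$, and assume (A) and (B). Almost surely, for each $\eta>0$, the following hold for all large $n$, all unit vectors $a$ and $z$, and all $q_0\in\mathcal Q$.

a. $\langle a,M_n(q_0)z\rangle\le\{\sigma(q_0,a,z)+\eta\}\log n$.

b. There is a $q\in\mathcal Q$ with $|q-q_0|\le C(\log n)^{-2}$ and $\langle a,M_n(q)z\rangle\ge\{\sigma(q_0,a,z)-\eta\}\log n$.

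*Proof. Step 1: Reductions.* By (A.1) and a finite net argument, it suffices to treat one pair $(a,z)$. Apply Lemma A.1 to the observations with $n_j<i<n_{j+1}$, taking $b=C/\epsilon$, $v=C\log n_j$, and $t=2\log n_j$. Together with (A.1), this gives almost surely
$$\max_{n_j\le n<n_{j+1}}\sup_{\mathcal B}|M_n-M_{n_j}|=O\{(\log n_j)^{3/4}\}.$$
So we may take $n=n_j$. By the Borel–Cantelli lemma, it is then enough to bound failure probabilities by $O(n^{-c})$.

Let $\phi_\epsilon(x)=\langle a,H_\epsilon(x)z\rangle$. For $|x|\ge2\epsilon$, we have $\phi_\epsilon(x)=|x|^{-1}\langle a,\theta\rangle\langle z,\theta\rangle$, where $\theta$ is a unit vector orthogonal to $x$. The integral of $\langle a,\theta\rangle^2\langle z,\theta\rangle^2$ over the unit circle is
$$c_0=\frac\pi4\big(1+2\langle a,z\rangle^2\big).$$
Also, $E|\phi_\epsilon(q-X)|\le C$. Hence, uniformly on $\mathcal Q$,
$$\operatorname{var}\phi_\epsilon(q-X)=\{\sigma(q,a,z)^2+o(1)\}\log(1/\epsilon)\quad\text{as }\epsilon\downarrow0.\tag{A.9}$$

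*Step 2: The upper bound.* Write $\sigma=\sigma(q,a,z)$, which is bounded away from zero by (B). The variable $\langle a,M_n(q)z\rangle$ has variance $\{\frac12\sigma^2+o(1)\}\log n$, and its summands are bounded by $C(\log n)^{-1/4}$. For fixed $\eta'>0$, Bernstein's inequality gives, uniformly in $q$,
$$P\{\langle a,M_n(q)z\rangle>(1+\eta')\sigma\log n\}\le n^{-(1+\eta')^2+o(1)} .$$
Take a union bound over an $n^{-1/2}$-net of $\mathcal Q$ with $O(n)$ points. By (A.1), passing to the net changes $M_n$ by $O\{(\log n)^{1/2}\}$. This proves part a.

*Step 3: A coarser truncation.* Fix a small $\kappa>0$, and put $\epsilon'=n^{-1/2+\kappa}$. The kernel $\phi_\epsilon-\phi_{\epsilon'}$ is bounded by $C/|x|$ and is supported on $\epsilon\le|x|\le2\epsilon'$. Its second moment is therefore at most $C\kappa\log n$ for large $n$. By Lemma A.1, almost surely for large $n$,
$$\sup_{\mathcal B}\big|\langle a,M_nz\rangle-n^{-1/2}T_n\phi_{\epsilon'}\big|\le C\kappa^{1/2}\log n,\tag{A.10}$$
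with $C$ independent of $\kappa$.

Let $\delta=(\log n)^{-2}$, and consider the squares of the lattice $\delta\mathbb Z^2$ that lie in $\mathcal Q$. There are $O(\log^4n)$ of them. Since $K$ is a ball and $Q$ is locally bi-Lipschitz, every $q_0\in\mathcal Q$ is within $C\delta$ of one of them. Fix such a square, and let $\underline\sigma^2$ be $c_0$ times the infimum of $f$ over its $2\delta$-neighborhood. Then $\underline\sigma=\sigma(q_0,a,z)+o(1)$, uniformly.

Suppose that $q$ and $q'$ lie in the square and that $s=|q-q'|\ge4\epsilon'$. On the disc $|x-q|<s/2$, we have $|\phi_{\epsilon'}(q'-x)|\le C/s$. The integral of $|\phi_{\epsilon'}(q-x)|$ over this disc is at most $Cs$. Expanding the square thus gives
$$\int_{|x-q|<s/2}\{\phi_{\epsilon'}(q-x)-\phi_{\epsilon'}(q'-x)\}^2dx\ge c_0\log(s/\epsilon')-C .$$
The same bound holds on the disjoint disc around $q'$. Consequently,
$$\operatorname{var}\{\phi_{\epsilon'}(q-X)-\phi_{\epsilon'}(q'-X)\}\ge2\underline\sigma^2\log(s/\epsilon')-C.\tag{A.11}$$

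*Step 4: Comparison with a tree.* Fix an integer $m\ge2$ and a constant $C_1\ge8$. Let $L$ be the largest integer with $\delta(2m)^{-L}\ge C_1\epsilon'$. Then
$$L\sim(\tfrac12-\kappa)\log n/\log(2m).$$
Let $q_*$ be the lower left corner of the square. For a word $w=(w_1,\ldots,w_L)$ with letters in $\{0,\ldots,m-1\}^2$, put
$$q_w=q_*+\delta\sum_{i=1}^L(2m)^{-i}w_i .$$
These $m^{2L}\le n$ points lie in the square. If $w$ and $w'$ first differ at position $i$, then $|q_w-q_{w'}|\ge\frac12\delta(2m)^{-i}$.

Let $(G_w)$ be the centered Gaussian vector with the covariance of $(\phi_{\epsilon'}(q_w-X))_w$. Choose $C_1$ large, depending on $m$. Then (A.11) gives, for such $w$ and $w'$,
$$E(G_w-G_{w'})^2\ge2\tau^2(L-i+1),\qquad\tau^2=\underline\sigma^2\log(2m).$$
The right side is the increment variance of a branching random walk with $m^2$ offspring and independent $N(0,\tau^2)$ steps.

Following the largest step in each generation shows that the expected maximum of this walk is at least $L\tau\mu_m$. Here $\mu_m\sim2(\log m)^{1/2}$ is the expected maximum of $m^2$ independent standard normal variables. By the Sudakov–Fernique inequality,
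$$E\max_wG_w\ge\{1+o(1)\}(1-2\kappa)\frac{\mu_m}{2\{\log(2m)\}^{1/2}}\,\underline\sigma\log n .$$

Given $\eta$, choose $\kappa$ so small and $m$ so large that this bound eventually exceeds $(\underline\sigma-\eta/4)\log n$, and that the right side of (A.10) is at most $(\eta/4)\log n$. Since $\operatorname{var}G_w\le C\log n$, Borell's inequality gives
$$P\{\max_wG_w\le(\underline\sigma-\eta/2)\log n\}\le n^{-c}.$$
By (A.9), result (T2) applies with $b=C/\epsilon'$, $v_0=1$, and $v=C\log n$. It transfers this bound to $\max_wn^{-1/2}T_n\phi_{\epsilon'}(q_w)$, with an error $O(n^{-\kappa/4})$. A union bound over the squares, together with (A.10), proves part b. ∎

The second lemma keeps the denominator in (1) from being too small.

**Lemma A.4.** Let $d=2$, and assume (A) and (B). Then $\liminf\ell_n^{1/2}\|Z_n\|>0$ almost surely.

*Proof.* Let $S_1$ be the first coordinate of $S$. Project $S_1(-x)$, in $L^2$ of the unit disc, onto the orthogonal complement of the polynomials of degree at most 2, and rescale. This produces a bounded function $\zeta$, supported on that disc and orthogonal to those polynomials, such that
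$$\Theta(y)=\int S_1(y-x)\zeta(x)\,dx$$
satisfies $\Theta(0)=1$. By Taylor's formula, $|\Theta(y)|\le C|y|^{-3}$ for $|y|\ge2$. Fix $L\ge2$ with $\sum_{y\in L\mathbb Z^2\setminus\{0\}}|\Theta(y)|\le1/2$.

Let $m=\lceil3\ell_n^{1/2}\rceil$, $p=m^2$, and $s=c_1/m$. If $c_1$ is a small enough constant, there is an $m\times m$ grid $q_1,\ldots,q_p$ of spacing $Ls$ such that the discs of radius $s$ around its points lie in $\mathcal Q$. The functions $\zeta_l(x)=s^{-2}\zeta\{(x-q_l)/s\}$ have integral zero, disjoint supports, and squared $L^2$ norm $Cs^{-2}$. By the homogeneity of $S_1$,
$$\int S_1(q_i-x)\zeta_l(x)\,dx=\Theta\{(q_i-q_l)/s\}.$$
The matrix with these entries is within $1/2$ of the identity in operator norm.

For $\beta\in\mathbb R^p$ and $\beta_0\in\mathbb R$, put $\xi(x)=\sum_i\beta_iS_1(q_i-x)-\beta_0$. Condition (B) and Bessel's inequality give
$$E\xi(X)^2\ge c\int_{\mathcal Q}\xi^2\ge cs^2\sum_l\Big(\int\xi\zeta_l\Big)^2\ge c_2^2m^{-2}|\beta|^2 .$$
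So the covariance matrix of $(S_1(q_i-X))_{i\le p}$ has all eigenvalues at least $(c_2/m)^2$. Bounding the Gaussian density by its maximum, the corresponding Gaussian vector lies in $[-c_2/(2m),c_2/(2m)]^p$ with probability at most $2^{-p}\le(\log n)^{-6}$.

By compactness, $\operatorname{var}S_1(q-X)$ is bounded below on $\mathcal Q$. Thus (T2) gives
$$P\Big\{\max_i|n^{-1/2}T_nS_1(q_i)|\le c_2/(2m)\Big\}\le(\log n)^{-6}+Cn^{-1/7}.$$
This is summable along $(n_j)$. For the grid belonging to $n_j$, Hoeffding's maximal inequality gives
$$P\Big\{\max_{n_j\le n<n_{j+1}}\max_i|(T_n-T_{n_j})S_1(q_i)|>n_j^{1/2}(\log n_j)^{-1/4}\Big\}\le2p\,e^{-c(\log n_j)^{1/2}},$$
which is also summable. Hence $\|\alpha_n\|\ge c\,\ell_n^{-1/2}$ for all large $n$, almost surely, and the lemma follows. ∎

We now prove the theorem. Put $\Psi_n=\sup_K\psi\{u,Z_n(u)\}$. By (B), $c\|Z_n\|\le\Psi_n\le C\|Z_n\|$. By Lemma A.4, $1/\ell_n=o(\Psi_n)$ almost surely. By (A.1) and (A.8), we may replace $z_n$ by $Z_n$ in (A.2) and (A.3). Therefore, almost surely,
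$$\frac{\|nW\Delta_n+WM_nZ_n\|}{\Psi_n\log n}\le C\,\frac{\|Z_n\|\,\Omega_n}{\log n}+o(1).$$
Under (B), $\Omega_n=o(\log n)$, so the right side tends to zero in probability. Under (C), $\Omega_n=o(\ell_n^{-1/2}\log n)$, so it tends to zero almost surely. It remains to show that
$$\|WM_nZ_n\|/(\Psi_n\log n)\to1\quad\text{almost surely.}$$

The upper bound follows from Lemma A.3a by homogeneity in $a$ and $z$.

For the lower bound, note that $|T_n(S-S_\epsilon)(q)|\le\#I_n(q)+Cn\epsilon^2=O(\log n)$. Also, the gradient of $n^{-1/2}T_nS_\epsilon$ is $M_n=O(\log n)$. Hence $|\alpha_n(q)-\alpha_n(q_0)|=O(1/\log n)$, uniformly over $q,q_0\in\mathcal Q$ with $|q-q_0|\le C(\log n)^{-2}$. By the uniform continuity of $W$ and $D^{-1}$, over the same pairs,
$$|Z_n(q)-Z_n(q_0)|=o(\Psi_n),\qquad|W(q)-W(q_0)|=o(1).$$

Choose $q_0\in\mathcal Q$ and a unit vector $e$ with $\sigma\{q_0,W(q_0)^Te,Z_n(q_0)\}\ge(1-\eta)\Psi_n$. Apply Lemma A.3b to the directions of $W(q_0)^Te$ and $Z_n(q_0)$; this is allowed because the lemma holds for all directions simultaneously. At the resulting point $q$, (A.1) gives
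$$|W(q)M_n(q)Z_n(q)|\ge\langle W(q_0)^Te,\,M_n(q)Z_n(q_0)\rangle-o(\Psi_n\log n)\ge\{1-C\eta-o(1)\}\Psi_n\log n .$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### Proof of Corollary 3.1.2

The map $z\mapsto\sup_K\psi\{u,z(u)\}$ is continuous and positively homogeneous. Combine Theorem 3.1.1 with the weak convergence of $Z_n$ and with (T1). For the constant, note that $\{z^g(u):g\in\mathcal U\}=\{V(u)^{1/2}e:|e|\le1\}$. ∎

### Proof of Theorem 3.1.3

Part a is (A.8). For parts b and c, take
$$f(x)=\pi^{-1}\{1-w(|x|)S_1(x)\},\qquad|x|\le1,$$
and $f=0$ elsewhere, where $0\le w\le1/2$. Let $u_0=F(0)$, and let $K$ be a ball around $u_0$ with $\mathcal Q\subset\{|x|\le1/2\}$.

Using polar coordinates in (A.7), we obtain
$$\rho(0,h)=P_2(h)\int_{2|h|}^1w(t)\frac{dt}t+O(|h|^2),$$
where $P_2$ is a quadratic map that does not depend on $w$. Let $e_1=(1,0)^T$. Since $\partial_1^3|x|=-3x_1x_2^2/|x|^5$, the first coordinate of $P_2(e_1)$ is
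$$-\frac3{2\pi}\int_0^{2\pi}\cos^2\theta\sin^2\theta\,d\theta=-\frac38 .$$

On the unit disc, $f$ lies between $1/(2\pi)$ and $3/(2\pi)$. This has two consequences, with constants independent of $w$. First, $V(u_0)\ge\tau^2I$ for some $\tau>0$. Second, by (A.1), (A.8), and (T1), both $\|M_nz_n\|$ and $\Psi_n\log n$ (with $W=I$) are eventually at most $C\ell_n^{1/2}\log n$.

By (T1) and (A.8), almost surely $z_n(u_0)/(2\ell_n)^{1/2}\to\tau e_1$ along a subsequence. Along it, $\log(1/|h_n|)\sim\frac12\log n$, and for either choice of $w$ below, (A.2) gives
$$n|\Delta_n(u_0)|\ge c\,\ell_n\int_{2|h_n|}^1w(t)\frac{dt}t-C\ell_n^{1/2}\log n .$$

For $w\equiv1/2$, the integral is asymptotic to $\frac14\log n$. This proves part b.

For part c, take
$$w(t)=\min\big[\tfrac12,\ \gamma\{\log\log(e^e/t)\}^{-1/2}\big].$$
The integral is now asymptotic to $\frac12\gamma\ell_n^{-1/2}\log n$, so the ratio in (1) has upper limit greater than 1 when $\gamma$ is large. This density satisfies (B). Treating $|q|\le t^{1/2}$ and $|q|>t^{1/2}$ separately gives $\omega(t)\le C\{w(2t^{1/2})+t^{1/2}\}$ for small $t$, which has the required order. ∎

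### Proof of Theorem 3.2.1

For a dyadic number $\delta\le1/2$, put $M_n^\delta=n^{-1/2}T_nH_\delta$. For dyadic $s\le1/2$, the kernel $H_s-H_{2s}$ is supported on $s\le|x|\le4s$. Lemma A.1 applies to it with $b=C/s$, $v=Cs$, $\Lambda=C/s^2$, and $t=t_0+C\log(1/s)$.

Sum the resulting bounds over $\epsilon_n\le s<\delta$. With probability at least $1-Ce^{-t_0}$, for all $N/2<n\le N$ with $\epsilon_n<\delta$,
$$\|M_n-M_n^\delta\|\le C[\delta\{t_0+\log(1/\delta)\}]^{1/2}+C(t_0+\log n)n^{-1/20}.\tag{A.12}$$
Taking $N=2^j$ and $t_0=2\ell_N$ gives
$$\limsup_n\ell_n^{-1/2}\|M_n-M_n^\delta\|\le C\delta^{1/2}\quad\text{almost surely.}$$
With (T1), this shows that $\|M_n\|=O(\ell_n^{1/2})$. Then (A.4) gives $\|R_n\|=O(\ell_n/n)$, so $\|z_n-Z_n\|\to0$ almost surely.

It follows that the upper limit in the theorem differs by $O(\delta^{1/2})$ from that of
$$(2\ell_n)^{-1}\big\|W\{M_n^\delta Z_n+\tfrac12\nabla^2F[Z_n,Z_n]\}\big\| .$$
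By (T1), the latter upper limit is $\sup_{g\in\mathcal U}\|W\Gamma^g\|$ with $H_\delta$ in place of $H$ in the first term of $\Gamma^g$. Since $E|(H-H_\delta)(q-X)|^2\le C\delta$, letting $\delta\downarrow0$ proves the formula. The constant is finite by the Cauchy–Schwarz inequality.

For positivity, fix $q\in\mathcal Q$ and $g_1\in\mathcal U$ with $z=z^{g_1}(q)\ne0$. The function $\langle z,H(q-x)z\rangle$ is strictly decreasing along almost every ray from $q$, whereas $S(q-x)$ is constant along rays. So this function does not lie in the span of $1$ and the coordinates of $S(q-\cdot)$, in $L^2$ of the law of $X$. Let $g_2\ne0$ be its residual after projection on that span. Then $z^{g_1+tg_2}(q)=z$, and
$$\langle z,\Gamma^{g_1+tg_2}(q)\rangle=\langle z,\Gamma^{g_1}(q)\rangle+tEg_2(X)^2 .$$
This is nonzero for some $t$. Because $\Gamma^{cg}=c^2\Gamma^g$, we may rescale $g_1+tg_2$ into $\mathcal U$. ∎

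### Proof of Theorem 3.2.2

*Step 1: The Gaussian part.* Taking $t_0=\log(1/\delta)$ in (A.12) shows that $\|M_n-M_n^\delta\|\to0$ in probability as $n\to\infty$ and then $\delta\downarrow0$. Apply the Donsker property to finitely many truncation levels at a time. It follows that the continuous fields $\mathbb G\{H_\delta(q-\cdot)\}$ are Cauchy in probability for $\|\cdot\|$. Their limit $M$ is a continuous version of $\mathbb G\{H(q-\cdot)\}$, and $(z_n,M_n)$ converges weakly to $(Z,M)$ in the space of continuous functions on $\mathcal Q$.

Put
$$J_n=M_n+\tfrac12\nabla^2F[z_n,\cdot],\qquad J=M+\tfrac12\nabla^2F[Z,\cdot],$$
so that $\Gamma=JZ$.

*Step 2: Close groups of observations.* For fixed $m$, the bound in (A.5) is $O\{n(n\epsilon_n^d)^{m-1}\}$. This tends to zero for $(d,m)=(3,4)$, for $(d,m)=(4,3)$, and for $d\ge5$ with $m=2$. So, with probability tending to 1:

(i) $\max_q\#I_n(q)\le k+1$ if $d=3$ or $4$, and $\max_q\#I_n(q)\le k$ if $d\ge5$.

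Next, fix an open ball $U\subset\mathcal Q$. With probability tending to 1:

(ii) There is a set of $k$ observations, of diameter at most $n^{-1/2}/\log n$, whose first member lies in $U$ and has no observation outside the set within distance $6\epsilon_n$.

To prove (ii), first count the sets without the isolation requirement. The mean $\lambda_n$ of this count is of order $n$ if $k=1$, and of order $n^{1/2}(\log n)^{-3}$ if $k=2$. In both cases its variance is $O(\lambda_n)$. The expected number of sets that violate the isolation requirement is $O(\lambda_nn\epsilon_n^d)=o(\lambda_n)$. The inequalities of Chebyshev and Markov give (ii).

For $d=3$ or $4$, let $O$ be a bounded open neighborhood of $\mathcal Q$ on which $f$ is continuous. Let $\Pi_n$ be the point process on $O\times(\mathbb R^d)^k$ with atoms
$$\big(X_{i_0},\ n^{1/2}(X_{i_1}-X_{i_0}),\ldots,n^{1/2}(X_{i_k}-X_{i_0})\big),\qquad i_0<\cdots<i_k\le n .$$
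Extend $\Pi$ to this space, with intensity measure $\mu$ given by the same formula. Since $kd/2=k+1$, we have $E\Pi_n(A)\to\mu(A)$ for every relatively compact rectangle $A$.

Let $A_1,\ldots,A_r$ be disjoint rectangles of this kind. Let $\xi_n$ be a finite vector of empirical processes of bounded functions, with Gaussian limit $\xi$, and let $\varphi\ge0$ be bounded and Lipschitz. Writing $(x)_m$ for a falling factorial, we claim that
$$E\Big[\varphi(\xi_n)\prod_a(\Pi_n(A_a))_{m_a}\Big]\to E\varphi(\xi)\prod_a\mu(A_a)^{m_a}.\tag{A.13}$$

Expand the product as a sum over families of distinct index sets, and split each family into components connected by overlap. A component involving $p$ indices contributes a factor $O(n^{p-d(p-1)/2})$. This is bounded for $p=k+1$ and tends to zero for $p>k+1$. So only families of disjoint sets matter. For such a family, deleting its observations changes $\xi_n$ by $O(n^{-1/2})$ and makes it independent of them. This proves (A.13).

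The method of moments, applied under the measures weighted by $\varphi(\xi_n)$, shows that $(\xi_n,\Pi_n)$ converges to $(\xi,\Pi)$ with independent components. By the approximation and tightness in Step 1, $(z_n,J_n,\Pi_n)$ converges jointly to $(Z,J,\Pi)$.

*Step 3: A coupling.* The extended Skorokhod coupling (Kallenberg 2002, cor. 6.12) allows us to place copies of the samples, one for each $n$, on a common space so that the following hold almost surely:

- $(z_n,J_n)\to(Z,J)$ uniformly, and $\Pi_n\to\Pi$ vaguely when $d=3$ or $4$.
- The error term in (A.4) tends to zero uniformly.
- Property (i) holds eventually, and so does (ii) for each $U$ in a countable base.

Each $Z(q)$ is nondegenerate Gaussian, so almost surely $Z\ne0$ on a dense subset of the interior of $\mathcal Q$. The boundary of $\mathcal Q$ is a null set, and $\Pi$ is independent of $Z$. Hence almost surely every atom $(q,x_1,\ldots,x_k)$ with $q\in\mathcal Q$ has $q$ in the interior, and its $2k+2$ points $x_j$ and $x_j-Z(q)$, $0\le j\le k$, are distinct.

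Fix an outcome with all these properties, and put $Y_1=0$ if $d\ge5$. We show that $n\|\Delta_n\|\to\max(Y_0,Y_1)$.

*Step 4: The upper bound.* Define $\Phi(J,z)=k+|Jz+kS(z)|$ for $z\ne0$, and $\Phi(J,0)=2k$. This function is continuous, because $|\Phi(J,z)-2k|\le|Jz|$. Thus $Y_0=\max_{\mathcal Q}\Phi(J,Z)$.

Take any sequence $q_n\in\mathcal Q$. Passing to subsequences, we may assume that $q_n\to q$ and that $\#I_n(q_n)$ is constant.

Suppose first that $\#I_n(q_n)\le k$. By Fact 2.2.2, the sum in (A.4) lies within distance $k$ of $kS\{z_n(q_n)\}$. Hence
$$n|\Delta_n(q_n)|\le\Phi\{J_n(q_n),z_n(q_n)\}+o(1)\le Y_0+o(1).$$

Suppose next that $\#I_n(q_n)=k+1$ and that $n^{1/2}|X_i-q_n|\to\infty$ for some $i=i(n)\in I_n(q_n)$. By the second inequality in Fact 2.2.2, that summand tends to zero, and the same bound applies.

In the remaining case, the $k+1$ observations stay within $O(n^{-1/2})$ of $q_n$. Along a further subsequence, their atom of $\Pi_n$ converges to an atom $(q,x_1,\ldots,x_k)$ of $\Pi$, and $n^{1/2}(q_n-X_{i_0})\to y$. The $2k+2$ vectors in the sum in (A.4) then converge to the corresponding vectors in the definition of $Y_1$, except for at most one whose argument vanishes at $y$.

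If there is no exception, the limit of $n|\Delta_n(q_n)|$ is at most $Y_1$. Otherwise the exceptional vector has norm at most 1, so the upper limit is at most $|v|+1$, where $v$ is the sum of $\Gamma(q)$ and the other signed terms. For a suitable unit vector $e$, the expression defining $Y_1$, evaluated at $y+te$, tends to $|v|+1$ as $t\downarrow0$. So the upper limit is again at most $Y_1$.

*Step 5: The lower bound.* Let $q$ be an interior point of $\mathcal Q$ with $Z(q)\ne0$. By (ii), there are isolated sets of $k$ observations whose first members $X_{i(n)}$ tend to $q$. Fix $y\notin\{0,-Z(q)\}$, and put $q_n=X_{i(n)}+n^{-1/2}y$. For large $n$, we have $q_n\in\mathcal Q$, and $I_n(q_n)$ consists of exactly this set. By (A.4),
$$-n\Delta_n(q_n)\to\Gamma(q)+k[S\{y+Z(q)\}-S(y)].$$
Take $y=-Z(q)+te$ and let $t\downarrow0$. The right side tends to $\Gamma(q)+kS\{Z(q)\}+ke$. Maximizing over unit vectors $e$ and over $q$ gives $\liminf n\|\Delta_n\|\ge Y_0$.

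Finally, every atom of $\Pi$ with $q\in\mathcal Q$ is a limit of atoms of $\Pi_n$. Put $q_n=X_{i_0}+n^{-1/2}y$, with $y$ as in the definition of $Y_1$. By (i), $I_n(q_n)$ eventually consists of exactly the $k+1$ indices of the approximating atom. So (A.4) shows that $n|\Delta_n(q_n)|$ converges to the corresponding term in $Y_1$. Hence $\liminf n\|\Delta_n\|\ge Y_1$, and the proof is complete. ∎
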